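# When scenario filtering lowers portfolio risk: a sharp threshold in large markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario filtering deletes $K$ of the $T$ observed scenarios and simultaneously chooses a portfolio, so as to minimize the variance of what remains. It was proposed as a combinatorial remedy for fat tails, and its effect on future risk has been assessed by experiment. The exact high-dimensional theory of the Markowitz model does not cover it, because the problem is nonconvex and deletion is discontinuous.

We determine the in-sample and out-of-sample variance of its global optimum for Gaussian scale mixtures, when the number $n$ of assets is proportional to $T$ and $\kappa=K/T$ is small. Two scalar equations give these variances with errors of order $\kappa^3$ and $\kappa^{3/2}$, up to logarithms, under general convex portfolio constraints. For Student and lognormal mixtures, filtering lowers the true risk when the effective number of assets is below a critical fraction of $T$, and raises it above that fraction. For lognormal mixtures the fraction is exactly $1/2$. For Gaussian returns there is no such gain. Finally, for uncorrelated assets without short sales, the ratio $n/T$ at which spurious riskless portfolios appear falls from $2$ to $2-(4+o(1))\kappa\log(1/\kappa)$.

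## 1 Introduction and motivation

The Mean-Variance Optimization (MVO) model of Markowitz [1] is normally fed with a covariance matrix estimated from a short and fat-tailed history. The resulting loss is well understood when $n$ and $T$ are comparable. With Gaussian returns and short sales, the sample minimum-variance portfolio has about $1/(1-n/T)$ times the optimal variance [2]. El Karoui [3] obtained the corresponding result for elliptical returns. Kondor, Papp and Caccioli [4] treated the model without short sales by the replica method. There the sample variance can be driven to zero once $n/T>2$, in agreement with Wendel's theorem [5].

Puerto, Rodríguez-Madrena, Ricca and Scozzari [6] proposed to clean the sample itself. Their model lets the optimizer discard $K$ scenarios, and they solve it as a mixed integer quadratic program. The in-sample variance necessarily falls. In their experiments the out-of-sample variance falls in some cases and rises in others, which raises the question of what decides between the two.

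The available theory does not answer this question. The model is a constrained form of Rousseeuw's least trimmed squares [7], whose classical asymptotics keep $n$ fixed [8]; see [9] for recent work on its computation. Finite-sample bounds for trimmed variances [10] and for robust portfolios [11] hold up to unspecified constants, so they cannot rank two methods whose errors have the same order. Exact limits are known for portfolios built from robust shrinkage estimators [12] and for convex problems [13, 14, 15]. For nonconvex losses, Vilucchio et al. [16] showed that Gordon's lower bound [17] is attained under a stability condition. That condition fails here, because the decision to delete a scenario is discontinuous.

In this paper we answer the question for small $\kappa=K/T$. Our main result, Theorem 7, locates the true variance $V(\hat x)$ of every global optimum $\hat x$ of the filtered model. Comparison with the unfiltered Markowitz portfolio $x^M$ gives

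$$\frac{V(\hat x)}{V(x^M)}=1-(\Gamma+o(1))\,2\kappa\log\frac1\kappa ,$$

with an explicit coefficient $\Gamma$. The covariance matrix and the constraints affect the sign of $\Gamma$ through a single number $d$, the effective number of assets per observation, which is $n/T$ when short sales are allowed. There are three consequences (Corollary 8).

- For Student and lognormal mixtures, $\Gamma$ changes sign exactly once, from positive to negative, as $d$ increases. For lognormal mixtures this happens at $d=1/2$, however fat the tails are.
- For Gaussian returns, $\Gamma$ is negative.
- An investor who knew the true volatility of each period and deleted the most volatile fraction $\kappa$ would obtain the ratio $1-(\Gamma+o(1))\kappa$. The combinatorial search multiplies that gain, or loss, by $2\log(1/\kappa)$.

The same method shows how filtering moves the critical ratio $n/T=2$ (Theorem 9).

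The lower bound comes from Gordon's inequality. To match it we build portfolios by iterated Gaussian conditioning. This technique is due to Bolthausen [18], we use it in a form close to that of Lu [19], and it has been applied to nonconvex problems in [16, 20]. Our additional step deals with the instability. We show that the iteration comes within distance about $\kappa$ of a fixed point. We then freeze the set of deleted scenarios, after which the iteration converges. Freezing costs only about $\kappa^3$ in the objective, which is little enough to locate the true optimum.

Section 2 sets up the model. Section 3 contains the results and their proofs. Section 4 works out the two standard constraint sets, and Section 5 concludes.

## 2 The filtered MVO model: Notation and definitions

The return vectors are

$$R_t=\mu+\lambda_t\Sigma^{1/2}g_t,\qquad t=1,\dots,T.$$

Here $\Sigma$ is positive definite, the $g_t$ are standard Gaussian vectors in $\mathbb R^n$, and the $\lambda_t$ are copies of a variable $\lambda>0$ with $E\lambda^2=1$. All these variables are independent. Constant $\lambda$ gives Gaussian returns, and $\lambda^2=(\nu-2)/\chi^2_\nu$ gives Student returns with $\nu>2$ degrees of freedom. The law of $\lambda$ is fixed, while $T\to\infty$ and $n/T\to\alpha\in(0,\infty)$.

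Let $X\subseteq\{x:\sum_jx_j=1\}$ be a deterministic, nonempty, closed convex set of portfolios. Write $V(x)=x^\top\Sigma x$ and $V^*=\min_XV$. The filtered model is

$$\mathrm{OPT}_K=\min_{x\in X}\ \min_{|D|=K}\ \min_{m\in\mathbb R}\ \frac1T\sum_{t\notin D}(R_t\cdot x-m)^2. \tag{P}$$

When $X$ is the simplex, this is the minimum-variance case of Problem (P) in [6], multiplied by the constant $(T-K)/T$. Bounds on the weights, or a return target based on an external forecast, can be included in $X$. We write $\hat x$ for any optimal portfolio, and $x^M$ for any optimal portfolio when $K=0$.

**Whitening.** Put $u=\Sigma^{1/2}x/\sqrt{V^*}$ and let $\mathcal U$ be the image of $X$. Then $V(x)=V^*|u|^2$, and the shortest vector $u^*$ of $\mathcal U$ has length one. Let $G$ be the matrix with rows $g_t$. After minimizing over $D$ and $m$, the objective of (P) is $V^*S(Gu)$, where

$$S(y)=\min_{|D|=K}\ \min_m\ \frac1T\sum_{t\notin D}(\lambda_ty_t-m)^2 .$$

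For $y\in\mathbb R^T$ we write $\|y\|=|y|/\sqrt T$. Products of vectors in $\mathbb R^T$ without a dot are taken coordinatewise.

**The constraint set.** With $h$ standard Gaussian in $\mathbb R^n$, define for $r\ge1$

$$w(r)=\lim_{T\to\infty}T^{-1/2}\,E\max\{h\cdot u:\ u\in\mathcal U,\ |u|\le r\},\qquad f(r)=\frac{w(r)^2}{r^2},\qquad d(r)=\frac{w(r)w'(r)}r .$$

The function $w$ is concave and nondecreasing. Since $|u-u^*|^2\le|u|^2-1$ on $\mathcal U$, we have $0\le w(r)\le\sqrt{\alpha(r^2-1)}$. Hence $w$ is continuous, and the limit always exists along a subsequence. We call $d$ the *effective number of assets per observation*; the name is explained after Proposition 5.

**The tails.** Let $Z$ be a standard normal variable independent of $\lambda$, with density $\varphi$ and distribution function $\Phi$. For $c>0$ put

$$a=\frac{c\lambda^2}{1+c\lambda^2},\qquad\text{so that}\qquad \min_y\{c\lambda^2y^2+(y-z)^2\}=az^2, \tag{1}$$

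with the minimum at $y=(1-a)z$. For $\kappa\in(0,1)$, let $\tau$ be the number for which the event $\mathcal D=\{aZ^2>\tau\}$ has probability $\kappa$. For $\kappa=0$ let $\mathcal D$ be empty. Define

$$m_j(c)=E[a^jZ^2\mathbf 1_{\mathcal D}],\qquad M_j(c)=Ea^j-m_j(c),\qquad j=1,2.$$

Problem (P) will be described by the system

$$M_1(c)=d(r),\qquad M_2(c)=f(r). \tag{2}$$

**Assumption A.** The limit $w$ exists and $\sup f<1$. For $\kappa=0$, system (2) has a solution $(r_0,c_0)$ with $r_0>1$, and $w$ is twice continuously differentiable near $r_0$. If $\lambda$ is constant, then $w''(r_0)<0$.

Apart from smoothness, this says that the unfiltered model has a nonzero estimation error and does not collapse to zero variance. Section 4 verifies it in the standard cases. It is in force in Sections 3.1–3.4, except that Propositions 2 and 4 do not use it.

At $\kappa=0$ and $(r_0,c_0)$ we set

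$$\beta=E[a(1-a)],\qquad \gamma=E[a^2(1-a)],\qquad J=\beta^2/\gamma-r_0d'(r_0).$$

Using $w'^2=d^2/f$ and (2), we find

$$J=\frac{\beta\,\big(Ea\,Ea^3-(Ea^2)^2\big)}{\gamma\,Ea^2}-w(r_0)w''(r_0).$$

Thus $J>0$, by the Cauchy–Schwarz inequality and Assumption A.

**Conventions.** We write $L=\log(1/\kappa)$. Constants $C$ depend only on $\alpha$, $w$ and the law of $\lambda$. The symbol $o_P(1)$ and the phrase "with high probability" (w.h.p.) refer to $T\to\infty$ with everything else fixed. Expansions in $\kappa$ refer to the subsequent limit $\kappa\to0$.

We use Gaussian concentration and the following two published results.

**(G)** *Gaussian comparison* [17, 14]. Let $A\subset\mathbb R^n$ be compact and $B\subset\mathbb R^T$ closed, and let $\xi\in\mathbb R^T$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors. Let $p$ be the probability that $\big||u|\xi-y\big|\le h\cdot u$ for some $u\in A$ and $y\in B$. Then $P(GA\cap B\ne\emptyset)\le2p$. If $A$ and $B$ are both compact and convex, then also $P(GA\cap B=\emptyset)\le2(1-p)$. This is the Gaussian min-max theorem applied to $\min_{u,y}\max_{|v|\le1}v\cdot(Gu-y)$. We apply it conditionally on the $\lambda_t$.

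**(U)** *Uniform law of large numbers* [21, Lemma 2.4]. Suppose that a family of functions is indexed by a compact set, has an integrable envelope, and is almost surely continuous at each parameter value. Then its i.i.d. averages converge in probability to their expectations, uniformly in the parameter.

## 3 The Scenario Filtering approach in large markets

### 3.1 The scalar problem

For $f\ge0$ and $r\ge1$, put

$$\psi_\kappa(f)=\sup_{c>0}\frac{M_1(c)-f}{c},\qquad \mathcal E_\kappa(r)=r^2\psi_\kappa(f(r)).$$

The function $\psi_\kappa$ is convex and lower semicontinuous. It takes values in $[0,1]$ because $a\le c\lambda^2$, so it is continuous. We will see that $\mathcal E_\kappa(r)$ is a lower bound for the filtered variance of portfolios with $|u|=r$.

**Proposition 1.** *For all small $\kappa\ge0$, system (2) has a unique solution $(r_\kappa,c_\kappa)$ in a fixed neighborhood of $(r_0,c_0)$, and this solution is continuous in $\kappa$. With $e_\kappa=r_\kappa^2\big(M_1(c_\kappa)-M_2(c_\kappa)\big)/c_\kappa$, we have*

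$$\mathcal E_\kappa(r)\ge e_\kappa+\min\{(r-r_\kappa)^2,1\}/C\qquad(r\ge1), \tag{3}$$

$$\frac{r_\kappa^2}{r_0^2}=1+\frac{2m_1(c_0)-(\beta/\gamma)\,m_2(c_0)}{J}+o(\kappa L). \tag{4}$$

*Proof.* Write $\mathcal D=\{|Z|>s\}$, where $s=\sqrt{\tau/a}$ is a function of $\lambda$. On any event of probability $\kappa\le1/2$, the integral of $(1+|Z|)^p$ is $O(\kappa L^{p/2})$. Also $\varphi(s)\le C(1+s)(1-\Phi(s))$. Therefore

$$m_1,m_2\le C\kappa L,\qquad E[(1+s)^p\varphi(s)]\le C\kappa L^{(p+1)/2}\quad(p=1,2,3). \tag{5}$$

Let a dot denote differentiation in $\ell=\log c$, so that $\dot a=a(1-a)$. By the implicit function theorem applied to $2E[1-\Phi(s)]=\kappa$, the threshold $\tau$ is continuously differentiable and

$$\dot\tau/\tau=E[(1-a)s\varphi(s)]\big/E[s\varphi(s)]\in[0,1].$$

Hence $|\dot s|\le s/2$, and $|\dot m_2|\le2m_2+E[s^3\varphi(s)]\le C\kappa L^2$. Next,

$$M_1(c)=\sup_{\tau'>0}\{E\min(aZ^2,\tau')-\kappa\tau'\}, \tag{6}$$

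and for $\kappa>0$ the supremum is attained at $\tau$. Differentiation gives $\dot M_1=M_1-M_2$.

Consider $F_\kappa(r,\ell)=(r^2M_1-w^2)/c$. Its derivatives are

$$\partial_rF_\kappa=2r(M_1-d)/c,\qquad\partial_\ell F_\kappa=r^2(f-M_2)/c,$$

so its critical points are the solutions of (2). Near $(r_0,\log c_0)$, the first derivatives of $F_\kappa-F_0=-r^2m_1/c$ are $O(\kappa L)$ and the second derivatives are $O(\kappa L^2)$. At that point,

$$\partial_{\ell\ell}F_0=-2r_0^2\gamma/c_0<0,\qquad \partial_{rr}F_0-\frac{(\partial_{r\ell}F_0)^2}{\partial_{\ell\ell}F_0}=\frac{2J}{c_0}>0 .$$

The inverse function theorem gives a unique nearby critical point, at distance $O(\kappa L)$ and continuous in $\kappa$. Its critical value is $e_\kappa$. Moreover, the local maximum of $F_\kappa$ in $\ell$ is uniformly strongly convex in $r$ on a fixed interval $I$ around $r_0$. This proves (3) on $I$.

For $r\notin I$, Lagrange duality and (1) give

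$$\mathcal E_0(r)=\min\{E\lambda^2Y^2:\ E(Y-rZ)^2\le w(r)^2\},$$

where $Y$ ranges over random variables. Since $w$ is concave, $\sqrt{\mathcal E_0}$ is convex. Also $\mathcal E_0(r_0)=e_0$, because $Ea^2$ increases with $c$. Hence $\mathcal E_0\ge e_0+1/C$ outside $I$. As $\kappa\downarrow0$, the function $\psi_\kappa$ increases to $\psi_0$, which is positive on $[0,\sup f]$. By Dini's theorem, $\mathcal E_\kappa/\mathcal E_0\to1$ uniformly in $r$. This proves (3) outside $I$.

Finally, let $\delta r$ and $\delta\ell$ be the displacements of the critical point. Since $r_0f'(r_0)=2\beta$, linearizing (2) gives

$$\beta\,\delta\ell-m_1=d'(r_0)\,\delta r+o(\kappa L),\qquad 2\gamma\,\delta\ell-m_2=2\beta\,\delta r/r_0+o(\kappa L).$$

Eliminating $\delta\ell$ yields (4). ∎

### 3.2 The lower bound

**Proposition 2.** *Let $K/T\to\kappa\in[0,1)$. Let $A_T$ be deterministic compact sets of unit vectors with $\limsup T^{-1/2}E\max_{u\in A_T}h\cdot u\le\sqrt f$. Then*

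$$\min_{u\in A_T}S(Gu)\ge\psi_\kappa(f)-o_P(1).$$

*Proof.* Fix $c>0$ and $e<(M_1(c)-f)/c$, and let $B=\{y:S(y)\le e\}$. Take $y\in B$, with optimal $D$ and $m$. By (1), for every $\tau'>0$,

$$ce+\|y-\xi\|^2\ge\frac1T\sum_{t\notin D}a_t\Big(\xi_t-\frac m{\lambda_t}\Big)^2\ge\frac1T\sum_{t=1}^T\min\Big\{a_t\Big(\xi_t-\frac m{\lambda_t}\Big)^2,\tau'\Big\}-\frac KT\tau' .$$

The last average converges to its expectation uniformly in $m\in\mathbb R$. Indeed, a summand lies below a given level exactly when $m$ lies in a certain random interval. The Glivenko–Cantelli theorem applies to the endpoints of that interval, and we integrate over the levels in $[0,\tau']$.

The expectation is smallest at $m=0$, because shifting a centered normal variable makes its absolute value stochastically larger. By (6), w.h.p. $\inf_{y\in B}\|y-\xi\|^2$ therefore exceeds $f$ by a positive constant. On the other hand, concentration gives $\max_{A_T}h\cdot u\le\sqrt T(\sqrt f+o_P(1))$. By (G), w.h.p. $GA_T$ misses $B$. ∎

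**Corollary 3.** *If $K/T\to\kappa$ and $\kappa\ge0$ is small, then, uniformly over $u\in\mathcal U$,*

$$S(Gu)\ge e_\kappa+\min\{(|u|-r_\kappa)^2,1\}/C-o_P(1).$$

*Proof.* Note that $S(Gu)=|u|^2S(Gu/|u|)$.

Suppose first that $|u|\ge\bar r$. The point $(\bar r/|u|)u+(1-\bar r/|u|)u^*$ belongs to $\mathcal U$ and has length at most $\bar r+1$. So Proposition 2 applies to the closure of the set of these directions $u/|u|$, with $\sqrt f=w(\bar r+1)/\bar r$. This number stays bounded away from one as $\bar r\to\infty$. We can therefore fix $\bar r$ so that, for all small $\kappa$, w.h.p. $S(Gu)\ge e_\kappa+1$ whenever $|u|\ge\bar r$.

Now divide $[1,\bar r]$ into finitely many intervals $[r',r'']$. For $|u|\in[r',r'']$, Proposition 2 gives $S(Gu)\ge r'^2\psi_\kappa(w(r'')^2/r'^2)-o_P(1)$. As the partition is refined, these bounds converge uniformly to $\mathcal E_\kappa(|u|)$. The claim follows from (3). ∎

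### 3.3 The construction of near-optimal portfolios

Let $r,f,d$ be positive numbers. We say that a sequence of maps $U:\mathbb R^n\to\mathbb R^n\setminus\{0\}$ has *type $(r,f,d)$* if its Lipschitz constants are $O(T^{-1/2})$ and

$$|U(h)|=r+o_P(1),\qquad \frac{h\cdot U(h)}{\sqrt T}=r\sqrt f+o_P(1),\qquad\limsup E\|\nabla U(h)\|_F^2\le\frac{r^2f}d .$$

Such a map produces portfolios whose scenario returns are a Gaussian vector shifted in a direction of our choice.

**Proposition 4.** *Let $U$ have type $(r,f,d)$ and fix $N$. Jointly with $G$, one can construct*

- *independent standard Gaussian vectors $\xi_1,\dots,\xi_N\in\mathbb R^T$, independent of the $\lambda_t$;*
- *random unit vectors $\theta^k\in\mathbb R^N$, and the combinations $z^k=\sum_j\theta_j^k\xi_j$;*
- *points $u^k$ in the range of $U$.*

*The construction proceeds in steps $k=1,\dots,N$. At step $k$, a vector $v^k\in\mathbb R^T$ with $\|v^k\|=1$ may be prescribed as any measurable function of the $\lambda_t$ and of $(\theta^j,z^j)_{j\le k}$. For $j,k<N$,*

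$$\|Gu^{k+1}/r-z^{k+1}+\sqrt f\,v^k\|=o_P(1), \tag{7}$$

$$|\theta^{j+1}-\theta^{k+1}|\le\sqrt{f/d}\;\|v^j-v^k\|+o_P(1). \tag{8}$$

*Proof.* We condition on the $\lambda_t$. Let $h_0$, $h_k'$ and $\xi_k'$ be auxiliary independent standard Gaussian vectors, and start from $u^1=U(h_0)$. We build orthonormal sequences $p_k\in\mathbb R^n$ and $q_k\in\mathbb R^T$, and write $P_k$ and $Q_k$ for the projections onto the spans of their first $k$ terms. Step $k$ is as follows.

1. Choose $p_k$ so that $u^k\in\operatorname{span}(p_1,\dots,p_k)$. Put $\theta^k_j=p_j\cdot u^k/|u^k|$ for $j\le k$, and $\theta_j^k=0$ for $j>k$.
2. Put $\xi_k=(I-Q_{k-1})Gp_k+Q_{k-1}\xi_k'$. This determines $z^k$ and $v^k$.
3. Choose $q_k$ so that $v^k\in\operatorname{span}(q_1,\dots,q_k)$. Define the unit vector $\eta^k\in\mathbb R^N$ by $\eta^k_i=-q_i\cdot v^k/\sqrt T$ for $i\le k$, and $\eta_i^k=0$ for $i>k$.
4. Put $h_k=(I-P_k)G^\top q_k+P_kh_k'$ and $u^{k+1}=U\big(\sum_i\eta_i^kh_i\big)$.

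Let $P$ and $Q$ project onto the directions already queried. By induction and rotation invariance, the unexplored block $(I-Q)G(I-P)$ is, given the past, a standard Gaussian matrix between the complementary subspaces. Item 2 reads one of its columns and item 4 reads one of its rows. Hence $\xi_1,h_1,\xi_2,h_2,\dots$ are independent standard Gaussian vectors.

For $i<j$ we have $q_i\cdot Gp_j=h_i\cdot p_j$, and so

$$Gp_j=\xi_j+\sum_{i<j}(h_i\cdot p_j-q_i\cdot\xi_j)\,q_i .$$

Each of the variables $q_i\cdot\xi_j$ with $i<j$, and $h_i\cdot p_j$ with $j\le i$, is standard normal. Consequently

$$Gu^{k+1}=|u^{k+1}|\,z^{k+1}+\sum_{i\le k}(h_i\cdot u^{k+1})\,q_i, \tag{9}$$

up to a vector whose Euclidean length is bounded in probability.

For a fixed unit vector $\eta\in\mathbb R^N$ write $h_\eta=\sum_i\eta_ih_i$. Since $h_i-\eta_ih_\eta$ is independent of $h_\eta$,

$$|U(h_\eta)|=r+o_P(1),\qquad h_i\cdot U(h_\eta)/\sqrt T=\eta_i\,r\sqrt f+o_P(1).$$

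The Hermite expansion of $U$ and the inequality $1-\rho^j\le j(1-\rho)$, valid for $|\rho|\le1$, give

$$E|U(h_\eta)-U(h_{\eta'})|^2\le|\eta-\eta'|^2\,E\|\nabla U\|_F^2 .$$

By concentration, $|U(h_\eta)-U(h_{\eta'})|\le r\sqrt{f/d}\,|\eta-\eta'|+o_P(1)$.

The three random quantities just estimated are Lipschitz in $(\eta,\eta')$, with constants bounded in probability. The estimates therefore hold uniformly, and we may substitute the random vectors $\eta^k$. Then (9) gives (7), and the identity $|\eta^j-\eta^k|=\|v^j-v^k\|$ gives (8). ∎

The rows $(\lambda_t,\xi_{1t},\dots,\xi_{Nt})$ are i.i.d. By (U), the averages over $t$ used below can thus be computed, up to $o_P(1)$, as if the $\theta^k$ were deterministic. In such a computation the $z^k_t$ are standard normal variables with correlations $\theta^j\cdot\theta^k$, independent of $\lambda_t$. We write $\delta_k=|\theta^k-\theta^{k-1}|$.

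**Proposition 5.** *Let $r$ be close to $r_0$, let $b=r/w'(r)$, and let $\Pi$ be the Euclidean projection onto $\mathcal U$. Then $U(h)=\Pi(bh/\sqrt T)$ has type $(r,f(r),d(r))$.*

*Proof.* Let $W(r')=T^{-1/2}\max\{h\cdot u:u\in\mathcal U,\ |u|\le r'\}$. By concentration, $W(r')\to w(r')$ in probability. The point $U(h)$ maximizes $h\cdot u/\sqrt T-|u|^2/(2b)$ over $\mathcal U$, so its length maximizes the concave function $W(r')-r'^2/(2b)$. The limit of this function has the unique maximizer $r$. Hence $|U(h)|\to r$ and $h\cdot U(h)/\sqrt T\to w(r)$ in probability. The expectations also converge, because $|U(h)|\le1+b|h|/\sqrt T$.

Almost everywhere, the Jacobian of $\Pi$ is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts now gives

$$E\|\nabla U\|_F^2\le\frac b{\sqrt T}\,E\operatorname{div}U=\frac b{\sqrt T}\,E[h\cdot U(h)]\to b\,w(r)=\frac{r^2f(r)}{d(r)}.\qquad∎$$

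The same computation shows that the expected trace of the Jacobian of $\Pi$ is asymptotic to $d(r)T$. When $X$ is the simplex, this trace is one less than the number of assets held by the portfolio corresponding to $U(h)$. This is the sense in which $d$ counts assets.

**Proposition 6.** *If $K/T\to\kappa$ and $\kappa>0$ is small, then w.h.p. $\mathrm{OPT}_K/V^*\le e_\kappa+C\kappa^3L^4$. Moreover, $\mathrm{OPT}_0/V^*\le e_0+o_P(1)$.*

*Proof.* Since $e_\kappa$ is continuous, it suffices to prove the first bound when $\liminf K/T>\kappa$, and then to apply it with a slightly smaller $\kappa$. Take $r=r_\kappa$, $c=c_\kappa$ and the map of Proposition 5, so that $f=M_2$ and $d=M_1$. Since $Ea^2<Ea$ at $c_0$, there is a constant $\vartheta<1$ with $Ea^2/d\le\vartheta^2$ for all small $\kappa$. We omit $o_P(1)$ terms in Steps 1–4.

*Step 1: the iteration.* Fix an integer $k_0$. Apply Proposition 4 with

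$$D^k=\{t:\ a_t(z_t^{\min(k,k_0)})^2>\tau\},\qquad y^k=a\,z^k\,\mathbf 1_{(D^k)^c},\qquad v^k=y^k/\|y^k\| .$$

Thus the deleted set is updated until step $k_0$ and is frozen afterwards. Let $\rho_k=\theta^k\cdot\theta^{\min(k,k_0)}$, and recall that $s=\sqrt{\tau/a}$. For every bounded function $H$ of $\lambda$,

$$\frac1T\sum_{t\notin D^k}H(\lambda_t)(z^k_t)^2=E[HZ^2\mathbf 1_{\mathcal D^c}]+2(1-\rho_k^2)\,E[Hs\varphi(s)]. \tag{10}$$

To see this, write $z^k_t$ as $\rho_kZ$ plus an independent normal variable, and use $E[(1-Z^2)\mathbf 1_{|Z|\le s}\mid\lambda]=2s\varphi(s)$.

With $H=a^2$ we obtain $\|y^k\|^2\ge f$. Hence $\|v^k-v^{k-1}\|\le\|y^k-y^{k-1}\|/\sqrt f$, and (8) gives

$$\delta_{k+1}\le d^{-1/2}\|y^k-y^{k-1}\|\le\vartheta\delta_k+C\,\|z^{k-1}\mathbf 1_{D^k\triangle D^{k-1}}\| . \tag{11}$$

*Step 2: before freezing.* Let $2\le k\le k_0$. Represent $z_t^k$ and $z_t^{k-1}$ as projections of a planar standard Gaussian vector onto two directions. The angle between these directions is at most $\pi\delta_k/2$.

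Condition on $\lambda_t$ and on the length $\varrho$ of the planar vector. If $\varrho\le s$, then $t$ belongs to neither deleted set. If $\varrho>s$, each deletion event consists of two arcs of the circle, and one event is a rotation of the other. Their symmetric difference then has probability at most $\delta_k$. Since $E[\varrho^2\mathbf 1_{\varrho>s}\mid\lambda]=(2+s^2)e^{-s^2/2}$, estimate (5) yields

$$\|z^{k-1}\mathbf 1_{D^k\triangle D^{k-1}}\|^2\le C\kappa L^{3/2}\delta_k .$$

By (11) and the arithmetic-geometric mean inequality,

$$\delta_{k+1}\le\tfrac{1+\vartheta}2\,\delta_k+C\kappa L^{3/2}.$$

We fix $k_0$ so large that $\delta_{k_0+1}\le C\kappa L^{3/2}$.

*Step 3: after freezing.* For $k>k_0$ the last term of (11) vanishes, so $\delta_{k+1}\le\vartheta\delta_k$. Summing the geometric series gives

$$1-\rho_k^2\le|\theta^k-\theta^{k_0}|^2\le C\kappa^2L^3 .$$

By (5), the last term of (10) is now $O(\kappa^3L^4)$, uniformly in $k$. In particular, $\zeta=1-\sqrt f/\|y^k\|$ is $O(\kappa^3L^4)$.

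*Step 4: the objective.* Choose $\Lambda$ with $P(\lambda>\Lambda)<\liminf K/T-\kappa$. Delete $D^{k_0}$ and all $t$ with $\lambda_t>\Lambda$. W.h.p. this uses at most $K$ deletions, and further deletions can only lower the objective. Taking $m=0$ and using (7),

$$\sqrt{S(Gu^{k+1})}\le r\,\|\lambda(1-a+\zeta a)z^k\mathbf 1_{(D^{k_0})^c}\|+r\Lambda\delta_{k+1}.$$

We have $\lambda^2(1-a+\zeta a)^2\le a(1-a)/c+3|\zeta|\lambda^2$. By (10) with $H=a(1-a)/c$, and since $E\lambda^2=1$, the square of the first term is at most $e_\kappa+C\kappa^3L^4$. The second term is as small as we wish for large fixed $k$. This proves the first bound.

*The case $K=0$.* Fix $e>e_0$. Apply the convex part of (G) to $A=\{u\in\mathcal U:|u|\le r_0+1\}$ and $B=\{y:\|\lambda y\|^2\le e\}$. Take $u=U(h)$ from Proposition 5 with $r=r_0$, and $y=|u|(1-a)\xi$ with $c$ slightly below $c_0$. Then

$$\big\||u|\xi-y\big\|^2\to r_0^2Ea^2<w(r_0)^2,\qquad\|\lambda y\|^2\to r_0^2E[a(1-a)]/c<e .$$

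So $p\to1$ in (G), and w.h.p. $GA$ meets $B$. ∎

### 3.4 The out-of-sample risk

**Theorem 7.** *Under Assumption A there are $\kappa_0>0$ and $C$ with the following property. Let $K/T\to\kappa\in(0,\kappa_0]$, and let $r_\kappa$ and $e_\kappa$ be obtained from system (2) as in Proposition 1. Then w.h.p. the optimal value of (P) and every optimal portfolio $\hat x$ satisfy*

$$\Big|\frac{\mathrm{OPT}_K}{V^*}-e_\kappa\Big|\le C\kappa^3\log^4\frac1\kappa,\qquad\Big|\frac{V(\hat x)}{V^*}-r_\kappa^2\Big|\le C\kappa^{3/2}\log^2\frac1\kappa .$$

*For the unfiltered model, $\mathrm{OPT}_0/V^*\to e_0$ and $V(x^M)/V^*\to r_0^2$ in probability.*

*Proof.* Corollary 3 and Proposition 6 give the first estimate. They also show that the whitened optimum $\hat u$ satisfies $\min\{(|\hat u|-r_\kappa)^2,1\}\le C\kappa^3L^4$ w.h.p. Since $V(\hat x)=V^*|\hat u|^2$, the second estimate follows. For $K=0$ the same argument applies with $o_P(1)$ in place of $C\kappa^3L^4$. ∎

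The unfiltered statement belongs to the convex theory [3, 14, 15] and serves as the benchmark. The effect of filtering has order $\kappa L$, which is much larger than the error in Theorem 7, so its sign can be read off. Let $\bar a$ be the essential supremum of $a$ at $c_0$, so that $\bar a=1$ when $\lambda$ is unbounded. Put

$$\Gamma=\frac{\bar a\,(\bar a\beta-2\gamma)}{\gamma J}.$$

The equation $Ea=d(r_0)$ determines $c_0$. Hence the sign of $\Gamma$ depends only on $d=d(r_0)$ and the law of $\lambda$.

**Corollary 8.** *Under Assumption A, if $K/T\to\kappa>0$ and $\kappa$ is small, then w.h.p.*

$$\frac{V(\hat x)}{V(x^M)}=1-(\Gamma+o(1))\,2\kappa\log\frac1\kappa, \tag{12}$$

*where $o(1)$ is bounded by a deterministic quantity that vanishes as $\kappa\to0$. Moreover:*

1. *For Gaussian returns, $\Gamma<0$.*
2. *Suppose that $\lambda$ is unbounded and $\log\lambda$ has a log-concave density, as for Student and lognormal mixtures. Then there is $d^*\in(0,1)$, depending only on the law of $\lambda$, such that $\Gamma>0$ for $d<d^*$ and $\Gamma<0$ for $d>d^*$. If the density is symmetric about a point, then $d^*=1/2$.*
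3. *Suppose that $\lambda$ has no atoms. Delete the periods in which $\lambda_t$ exceeds its upper $\kappa$-quantile, and apply the Markowitz model to the rest. For this portfolio the ratio in (12) is $1-(\Gamma+o(1))\kappa$.*

*Proof.* Define

$$\Delta=\Delta(\kappa)=E[Z^2\mathbf 1_{|Z|>z_\kappa}],\qquad\text{where }P(|Z|>z_\kappa)=\kappa. \tag{13}$$

This is the largest integral of $Z^2$ over an event of probability $\kappa$, and $\Delta\sim2\kappa L$.

Since $\log P(aZ^2>\tau)\sim-\tau/(2\bar a)$, we have $\tau\sim2\bar aL$. From $\kappa\tau\le m_1\le\bar a\Delta$ we get $m_1\sim2\bar a\kappa L$. The Cauchy–Schwarz inequality gives $m_1^2/\Delta\le m_2\le\bar am_1$, so $m_2\sim2\bar a^2\kappa L$. Now (12) follows from (4) and Theorem 7.

For item 1, $a$ is constant, so $\gamma=\bar a\beta$ and $\Gamma<0$.

For item 2, $\Gamma$ has the sign of $\beta-2\gamma=E[a(1-a)(1-2a)]$, which is the derivative of $\beta$ in $\ell=\log c$. As a function of $\ell$, the quantity $d=Ea$ is the distribution function of $Y-\log\lambda^2$, where $Y$ is an independent logistic variable, and $\beta$ is its density. This density is a convolution of log-concave densities, so it is log-concave. It is also positive and real analytic, because the logistic density is analytic and bounded in a complex strip. Its derivative therefore has exactly one zero, at which it changes from positive to negative. Let $d^*$ be the value of $d$ there. In the symmetric case the mode is the median, so $d^*=1/2$.

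For item 3, the retained periods form an i.i.d. sample of size $(1-\kappa+o_P(1))T$. Its unfiltered equations are (2) with $m_j$ replaced by the integral of $a^j$ over the upper $\kappa$-tail of $\lambda$. This integral is asymptotic to $\bar a^j\kappa$, and its derivative in $\ell$ is $O(\kappa)$. The local argument of Proposition 1 gives a solution near $(r_0,c_0)$, and gives (4) with error $o(\kappa)$. After an immaterial rescaling of $\lambda$, the retained sample thus satisfies Assumption A, and the unfiltered part of Theorem 7 applies to it. ∎

### 3.5 The zero-variance transition

With short sales allowed, counting equations shows that $\mathrm{OPT}_K=0$ almost surely if $n\ge T-K$, and $\mathrm{OPT}_K>0$ almost surely otherwise. Each deletion then lowers the admissible number of assets by one. Without short sales, each deletion lowers it by about $4\log(T/K)$.

**Theorem 9.** *Let $X$ be the simplex, let $\Sigma$ be diagonal, let $K/T\to\kappa\in(0,1)$, and let $\Delta\sim2\kappa\log(1/\kappa)$ be given by (13).*

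1. *If $\alpha<2(1-\Delta)$, then $\mathrm{OPT}_K>0$ w.h.p.*
2. *There is an absolute constant $C$ such that, if $\kappa$ is small and $\alpha>2(1-\Delta)+C\Delta^{4/3}$, then $\mathrm{OPT}_K=0$ w.h.p.*

*Proof.* The directions $u/|u|$ are the nonnegative unit vectors, and Proposition 2 applies to them with $f=\alpha/2$. As $c\to\infty$ we have $M_1(c)\to1-\Delta$. So $\psi_\kappa(\alpha/2)>0$ under the hypothesis of item 1, which proves it.

For item 2, put $\varepsilon=\Delta^{1/3}$, $\sigma=10\varepsilon^2$ and $f=1-\Delta+\varepsilon\Delta$. Define

$$U(h)_j=\frac{(h_j+\sigma)_++\sigma^2}{\sqrt n},\qquad r^2=E\big((Z+\sigma)_++\sigma^2\big)^2=\tfrac12+2\varphi(0)\sigma+O(\sigma^2).$$

Assets can be left out, so it suffices to treat

$$\alpha=fr^2/\Phi(\sigma)^2=2f+O(\sigma^2)=2(1-\Delta)+O(\Delta^{4/3}).$$

Since $h\cdot U(h)/\sqrt T\to\sqrt\alpha\,\Phi(\sigma)$ and $E\|\nabla U\|_F^2=\Phi(\sigma)$, the map $U$ has type $(r,f,d)$ with

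$$d=\alpha\Phi(\sigma)=f\big(1+2\varphi(0)\sigma+O(\sigma^2)\big)\ge1+7\varepsilon^2$$

for small $\kappa$. We apply Proposition 4, and again omit $o_P(1)$ terms.

*Step 1: choosing the deleted set.* For $k<k_0$ take $v^k=z^k/\|z^k\|$. By (8), $\delta_{k+1}\le\sqrt{f/d}\,\delta_k$, so $\delta_{k_0}$ is as small as we wish for large $k_0$. Put $z=z^{k_0}$ and $D=\{t:|z_t|>z_\kappa\}$.

*Step 2: making the other returns small.* For $k\ge k_0$ let $\rho_k=\theta^k\cdot\theta^{k_0}$ and $\omega_k=|\theta^k-\theta^{k_0}|$, and take

$$\chi_k=\big[\varepsilon-(1-\rho_k^2)(1-\kappa/\Delta)\big]_+^{1/2},\qquad y^k=z^k\mathbf 1_{D^c}+\chi_k\,z\,\mathbf 1_D,\qquad v^k=y^k/\|y^k\| .$$

We show by induction that $\omega_k^2\le\varepsilon/2$. This is clear for $k=k_0$. If it holds for $k$, then $1-\rho_k^2\le\varepsilon/2$, so $\chi_k^2\ge\varepsilon/2$ and

$$\|y^k\|^2=1-\Delta+(1-\rho_k^2)(\Delta-\kappa)+\chi_k^2\Delta=f .$$

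Also $y^k\cdot z/T\ge\rho_k(1-\Delta)\ge0$ and $f\le1$, whence $\|v^k-z\|^2\le\omega_k^2+2\Delta$. Since $\|v^{k_0-1}-z\|=\delta_{k_0}$, inequality (8) with $j=k_0-1$ gives

$$\omega_{k+1}\le d^{-1/2}\Big(\sqrt{\tfrac\varepsilon2(1+4\varepsilon^2)}+\delta_{k_0}\Big)<\sqrt{\varepsilon/2}$$

when $k_0$ is large. This completes the induction.

It follows that $(\chi_k-\chi_{k-1})^2\le2\delta_k^2/\varepsilon$ for $k>k_0$, and so $\|y^k-y^{k-1}\|^2\le(1+2\varepsilon^2)\delta_k^2$. By (8),

$$\delta_{k+1}^2\le\frac{1+2\varepsilon^2}{1+7\varepsilon^2}\,\delta_k^2 .$$

By (7), $\|(Gu^{k+1})\mathbf 1_{D^c}\|\le r\delta_{k+1}$, which is as small as we wish for large fixed $k$.

*Step 3: making them zero.* Since $\alpha>\pi/2$, we can fix $\iota>0$ with $\sqrt\alpha(\sqrt{2/\pi}-\iota)>1$. The distance from a standard Gaussian vector in $\mathbb R^n$ to the $\ell_1$-ball of radius $\iota n$ is at least $\sqrt n(\sqrt{2/\pi}-\iota-o_P(1))$. Applying (G) to $G^\top$, this ball and the unit sphere, we find that w.h.p. $|G^\top y|_1\ge\iota n|y|$ for all $y\in\mathbb R^T$. By duality, every $y$ equals $Gu'$ for some $u'$ with $|u'|_\infty\le|y|/(\iota n)$.

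Take $y=(Gu^{k+1})\mathbf 1_{D^c}$. For large $k$ we obtain $|u'|_\infty<\sigma^2/\sqrt n$. Thus $u=u^{k+1}-u'$ has positive coordinates, and $Gu$ vanishes outside $D$. The portfolio proportional to $\Sigma^{-1/2}u$ lies in the simplex and has the same return in all scenarios outside $D$.

Finally, $|D|/T\to\kappa$. The hypothesis on $\alpha$ is strict, so we may run the construction with a slightly smaller $\kappa$. This ensures $|D|\le K$ w.h.p. ∎

## 4 Examples

**Short sales allowed.** For every $\Sigma$, the set $\mathcal U$ is a hyperplane at distance one from the origin. Therefore $w(r)=\sqrt{\alpha(r^2-1)}$, $w''<0$ and $d=\alpha$. System (2) becomes

$$M_1(c)=\alpha,\qquad r^2=\frac1{1-M_2(c)/\alpha},$$

and Assumption A holds for all $\alpha<1$. For unbounded $\lambda$,

$$\Gamma=\frac{E[a(1-a)(1-2a)]}{\big(E[a(1-a)]\big)^2},\qquad\text{where }Ea=\alpha .$$

With lognormal volatility of any dispersion, a small amount of filtering thus lowers the true risk if $\alpha<1/2$ and raises it if $1/2<\alpha<1$. For Student returns, $d^*$ is about $0.51$ at $\nu=4$, and it tends to $1/2$ as $\nu\to\infty$.

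**No short sales.** Let $X$ be the simplex and $\Sigma=I$. Put $\pi_0=\Phi(\sigma)$ and $\pi_j=E(Z+\sigma)_+^j$ for $j=1,2$, so that $\pi_2=\sigma\pi_1+\pi_0$. For $u\in\mathcal U$ we have $h\cdot u\le|u|\,|(h+\sigma)_+|-\sigma\sqrt n$, with equality when $u$ is proportional to $(h+\sigma)_+$. Hence $w(r)=\sqrt\alpha\inf_\sigma\{r\sqrt{\pi_2}-\sigma\}$. In terms of the minimizing $\sigma$,

$$r=\frac{\sqrt{\pi_2}}{\pi_1},\qquad w'=\sqrt{\alpha\pi_2},\qquad d=\alpha\pi_0,\qquad f=\frac{\alpha\pi_0^2}{\pi_2}\le\frac\alpha2 .$$

Since $\pi_1^2<\pi_0\pi_2$, the radius $r$ has negative derivative in $\sigma$. So $w$ is smooth on $(1,\infty)$ and $w''<0$.

Let $\alpha<2$. For $\sigma\ge0$ with $\alpha\pi_0<1$, choose $c$ so that $Ea=d$. At $\sigma=0$ we have $Ea^2<d=f$. Near the other end of this range we have $Ea^2>f$, because either $f\to0$, or $d\to1$ while $f/d$ stays away from one. Thus the unfiltered system has a solution, and Assumption A holds for all $\alpha<2$. For Student returns with large $\nu$, the threshold $d=d^*$ corresponds to $n/T\approx0.63$.

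**Gaussian returns.** Here $M_j=a^j(1-\Delta)$. For any constraint set, (2) is then the unfiltered system for a sample of size $(1-\Delta)T$. To the accuracy of Theorem 7, choosing $K$ scenarios for deletion costs as much out-of-sample risk as losing $\Delta T\approx2K\log(T/K)$ observations at random. Theorem 9 shows that the same loss of sample size governs the zero-variance transition without short sales.

## 5 Conclusions

When a small fraction of the scenarios is deleted, the global optimum of the filtered model is described by two scalar equations. They show that fat tails alone do not justify filtering. For Student and lognormal mixtures, filtering improves on the Markowitz portfolio if the effective number of assets is below a critical fraction of the sample size, and is harmful above it. Where it helps, it gains more than deleting the same number of truly most volatile periods.

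The results concern the minimum-variance model and small $\kappa$. We do not claim that system (2) is exact for a fixed $\kappa$. The leading term in (12) is approached slowly, so system (2) is the more accurate of the two descriptions. Large deletion fractions, a return constraint estimated from the same sample, and the greedy heuristic of [6] remain open.
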